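# Minimax Rates for Calibrating Expected Shortfall Alone on All Time Windows Under Arbitrary Dependence and a Conditional Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Because expected shortfall is not elicitable, it is usually calibrated through a surrogate loss or together with value-at-risk. We ask how accurately it can be calibrated alone. We apply the Foster–Vohra criterion on every time window: days with the same report are pooled, and the report is compared with the expected shortfall of their pooled conditional loss laws. Dependence and drift are arbitrary, subject to a known bound on the conditional $p$-th moment, $1<p\le2$. For randomised forecasters and a known horizon $T$, the minimax expected cumulative error on the worst window is $T^{p/(2p-1)}$ up to logarithmic factors. This is $T^{2/3}$ for $p=2$ and for bounded losses. Every fixed finite mixture of expected shortfalls has the same exponent, whereas the mean has a strictly smaller one. The upper bound also holds for realised losses, and it bounds the cumulative under-reporting of the true conditional expected shortfall. The lower bound concerns conditional laws and uses the maximum over windows.

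**Keywords:** expected shortfall; sequential calibration; elicitability; minimax rate; heavy tails; regime drift; backtesting

**MSC:** 62M20; 62C20; 91G70; 68Q32

## 1. Introduction

Under the Basel market-risk standard, internal-model capital is computed from expected shortfall [1]. A supervisor may therefore pick a period, collect the days on which a bank reported a given number, and ask whether that number was the expected shortfall of those days.

The obstacle is that expected shortfall does not have convex level sets, which is why it is not elicitable [2]. Two laws can have equal expected shortfall while their mixture has a larger one, so even a truthful forecaster can fail the supervisor's check [3]. The standard remedy is to work with value-at-risk and expected shortfall as a pair [4]. Ye et al. [5] take this route for dependent, heavy-tailed series. They control a normalised exceedance severity, and they stress that their guarantee does not reach the expected-shortfall forecast itself. We study that remaining problem.

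Two errors are distinguished throughout. The *conditional-law* error compares each report with the expected shortfall of the average conditional law of the days on which it was issued. The *realised-path* error uses the empirical law of those days instead. Both are cumulative, are computed separately within $K$ observed regimes, and are maximised over time windows. For the mean, a window's error is at most the sum of the errors on two initial segments, so windows add essentially nothing to calibration at all times. For expected shortfall they test whether a forecaster relies on pooling unlike periods.

Assume a known bound on the conditional $p$-th moment of the losses, $1<p\le2$, allow randomisation, and put
$$\gamma=\frac{p-1}{2p-1}.$$
We prove three results.

1. **An upper bound.** For any mixture of $k$ expected shortfalls, an explicit forecaster reporting one number per day has both expected errors at most $CK^\gamma T^{1-\gamma}(\log T)^{k+2}$ (Theorem 1). No mixing or drift term appears.
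2. **A matching lower bound.** Every forecaster has expected conditional-law error at least $c_0K^\gamma T^{1-\gamma}/\log T$ on some sequence of independent losses (Theorem 2).
3. **A separation.** With one regime, the mean can be calibrated under the same criterion with a strictly smaller power of $T$ (Theorem 3). This step uses a theorem of Dagan et al. [6].

Under this criterion, passing from the mean to expected shortfall thus has a polynomial cost, while further tail levels cost at most logarithmic factors.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 constructs the forecaster, Section 5 contains the proofs, and Sections 6 and 7 discuss scope.

## 2. Related Work

### 2.1. Elicitability and Conformal Control of Tail Risk

A mixture of $k$ expected shortfalls becomes elicitable when its $k$ quantiles are added [4]. Yeh et al. [7] extend conformal risk control to expected shortfall by fixing the threshold in its variational formula. Feldman et al. [8] show that the direct conformal rule for expected shortfall can fail under exchangeability. Chen et al. [9] control the empirical expected shortfall of an adversarial sequence with an $O(T^{-1/2})$ gap. These guarantees do not condition on the reported value.

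### 2.2. Sequential Calibration

Foster and Vohra [10] calibrate binary forecasts on arbitrary sequences, with the classical cumulative error $T^{2/3}$. Qiao and Valiant [11] proved a lower bound above $\sqrt T$, and Dagan et al. [6] obtained an upper bound below $T^{2/3}$; see [12,13] for later work. Collina et al. [14] show that $T^{2/3}$ is tight up to logarithms for the mean when calibration is required on suitable overlapping groups. By Theorem 3, time windows do not have that effect on the mean.

Noarov and Roth [3] prove that the true predictor of a continuous non-elicitable property can be miscalibrated, and they calibrate quantile and expected shortfall jointly on independent samples. Lu et al. [15] study the sample complexity of that joint problem. Our upper bound is consistent with [3], because our report depends on the history and is not a fixed function of the current conditional law.

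### 2.3. Research Gap, Method Choice, and Novelty

The joint approach rounds both coordinates to a grid of mesh $\varepsilon$. It has $\varepsilon^{-2}$ cells, which leads to error $T^{3/4}$ for bounded losses, and to $T^{(k+2)/(k+3)}$ with $k$ levels. We use about $\varepsilon^{-1}$ cells for every fixed $k$. We know of no earlier matching bounds for the sequential calibration of expected shortfall alone. Table 1 separates the new steps from the borrowed ones. The device of telling cells apart by slightly perturbing their reports is folklore.

**Table 1.** Sources of the arguments.

| Result | Borrowed ideas | New content |
|---|---|---|
| Proposition 1 | weighted majority [16]; multi-scale binning [6,17] | about $1/\varepsilon$ cells for any fixed number of levels |
| Proposition 2 | forecast hedging [18,19] | adaptation to heavy tails and windows |
| Theorem 2 | episodes [11]; hidden-bit testing; van der Corput ordering | the pooling inequality of Lemma 3 |
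| Theorem 3 | sign-preservation theorem and reduction of [6] | a two-level reduction for our criterion |

## 3. Preliminaries and Assumptions

### 3.1. Risk Functionals

**Definition 1** (Expected shortfall)**.** For an integrable law $Q$ with quantile function $Q^{-1}$, let $\mathrm{ES}_\tau(Q)=(1-\tau)^{-1}\int_\tau^1Q^{-1}(u)\,du$. A *$k$-level shortfall* is $\rho=\sum_{l=1}^k\mu_l\mathrm{ES}_{\tau_l}$, where $0<\tau_1<\dots<\tau_k<1$ and the positive weights $\mu_l$ sum to one.

By the Rockafellar–Uryasev formula [20],
$$\rho(Q)=\min_{v\in\mathbb R^k}G_Q(v),\qquad G_Q(v)=\sum_{l=1}^k\mu_l\Big(v_l+\frac{1}{1-\tau_l}\int(y-v_l)_+\,dQ(y)\Big),\tag{1}$$
and the minimum is attained at $v_l=Q^{-1}(\tau_l)$. Since $G_Q$ is affine in $Q$, the functional $\rho$ is concave under mixtures. Writing the integral in (1) as an integral of the survival function gives
$$|\rho(P)-\rho(Q)|\le\Lambda\int_{\mathbb R}|P((x,\infty))-Q((x,\infty))|\,dx,\qquad\Lambda=\sum_l\frac{\mu_l}{1-\tau_l}.\tag{2}$$
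The mean satisfies (2) with $\Lambda=1$.

### 3.2. Data-Generating Process and Calibration Error

Fix $T\ge2$, $1\le K\le T$, and a filtration $(\mathcal F_t)$. On day $t$ the forecaster sees an $\mathcal F_{t-1}$-measurable regime label $r_t\in\{1,\dots,K\}$ and reports $e_t\in\mathbb R$. It then sees the $\mathcal F_t$-measurable loss $L_t$.

Let $P_t$ be the law of $L_t$ given $\mathcal F_{t-1}$. This law is never revealed, and the filtration may contain latent variables. A *window* is a set of consecutive days.

**Definition 2** (Balance and calibration error)**.** For a sequence of laws $Q=(Q_t)$, a set of days $S$, and a number $e$, the *balance* is
$$b_Q(S,e)=|S|\Big\{\rho\Big(\frac1{|S|}\sum_{t\in S}Q_t\Big)-e\Big\},\qquad b_Q(\emptyset,e)=0.$$
With $S_{r,e}=\{t:r_t=r,\ e_t=e\}$, the conditional-law error is
$$\mathrm{Cal}_T=\max_{\text{windows }W}\ \sum_{r,e}|b_P(S_{r,e}\cap W,e)|.$$
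The realised-path error $\widehat{\mathrm{Cal}}_T$ is obtained by replacing each $P_t$ with the point mass $\delta_{L_t}$.

### 3.3. Assumptions

**Assumption 1** (Private randomisation)**.** The report $e_t$ is a measurable function of $r_1,\dots,r_t$, $L_1,\dots,L_{t-1}$, and $U_1,\dots,U_t$. Each $U_t$ is uniform on $[0,1]$, $\mathcal F_t$-measurable, and independent of $\sigma(\mathcal F_{t-1},L_t)$.

**Assumption 2** (Conditional moment)**.** For a known $p\in(1,2]$, almost surely every $P_t$ belongs to $\mathcal P=\{Q:\int|y|^p\,dQ\le1\}$.

Any other known moment bound reduces to this one by scaling. The losses may react to all earlier reports. Below, $C$ and $c_0$ denote positive constants that depend only on $\rho$ and $p$.

**Remark 1** (Black-box forecasts)**.** To calibrate a base model as in [5], let $L_t$ be the raw loss minus the predicted value-at-risk, divided by the predicted tail gap. A report $e_t$ then raises the predicted expected shortfall by $e_t-1$ tail gaps. Assumption 2 becomes a two-sided version of the tail-moment assumption of [5].

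## 4. Methodology

### 4.1. Ledgers

We first solve a deterministic problem in which each day's law is announced in advance.

**Definition 3** (Ledger)**.** A *ledger* is a measurable deterministic rule that receives pairs $(r_t,Q_t)$, with $Q_t\in\mathcal P$, and immediately assigns day $t$ to a *cell*. Each cell $c$ contains days of one regime and has a label $e_c$, fixed when the cell is opened. It is an *$(N,\Delta)$-ledger* if, for every input of length $T$, it uses at most $N$ cells and
$$\sum_c|b_Q(c\cap W,e_c)|\le\Delta\qquad\text{for every window }W.$$

### 4.2. Risk Objects

By Markov's inequality, the quantiles at levels $\tau_l$ of all laws in $\mathcal P$ lie in $[-v_*,v_*]$, where $v_*=\max\{1/\tau_1,1/(1-\tau_k)\}$. On $[-v_*,v_*]^k$ the functions $G_Q$, $Q\in\mathcal P$, are uniformly Lipschitz and satisfy $|G_Q|<C_0$ for some constant $C_0$.

Put $J=\lceil\log_2T\rceil$, and identify $A=\{0,\dots,2^J\}^k$ with the regular grid on this cube. Represent day $t$ by the *item*
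$$f_t=\frac{G_{Q_t}+C_0}{2C_0}:A\to[0,1).$$
Every item $f$ is a sum of convex functions of single coordinates. Its *excess* $\bar f=f-\min_Af$ is therefore a sum of non-negative convex functions of single coordinates.

A scaled label $\lambda$ stands for $e=2C_0\lambda-C_0$. For a subset $S$ of a cell with scaled label $\lambda$, define
$$\beta(S)=\min_{v\in A}\sum_{t\in S}(f_t(v)-\lambda).$$
Since $\mathcal P$ is convex and the grid has mesh $O(1/T)$, formula (1) gives
$$|b_Q(S,e)-2C_0\beta(S)|\le C|S|/T.\tag{3}$$

Let $\mathcal U=\{\pm i2^h:0\le i\le32k,\ 0\le h\le J\}^k$, with integers $i$ and $h$. Its size $\ell$ is at most $CJ^k$. For $a\in A$ and $u\in\mathcal U$, let $v_u(a)$ be $a+u$, clipped coordinatewise to $A$.

### 4.3. The Tree Ledger

Fix an integer batch size $s\ge1$. Each regime has its own copy of the following structure.

The nodes are the dyadic intervals $I=[z,z+g)\subset[0,1)$ with $g=2^{-j}$, $0\le j\le J$. Those with $j=J$ are leaves. Every cell at $I$ has scaled label $z+2g$. A node has one *slot* for each $u\in\mathcal U$, and each slot holds at most one open cell. A non-leaf node may also hold one open cell called its *gate*, which carries a *pivot* $a\in A$. Initially there are no cells.

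An item $f$ enters the root with slot index $0$. When it reaches a node $I$ of width $g$ with slot index $u$, it is handled as follows.

1. If $I$ has no gate, add $f$ to the cell in slot $u$, opening one if necessary.
2. If $I$ has a gate with pivot $a$ and $\bar f(a)>8kg$, add $f$ to the gate.
3. Otherwise choose $u'$ with $\bar f(v_{u'}(a))\le g/2$, which Lemma 1 permits. Send $f$, with slot index $u'$, to the half of $I$ that contains $\min f$.

After an item joins a cell $c$, the cell is closed permanently if $\beta(c)>0$, and its place becomes vacant. If the cell stays open, is not at a leaf, and has size divisible by $s$, it is *refreshed*. This means that it becomes or remains the gate of its node, vacating any slot it held. Its pivot is then set to a coordinatewise median of the weights
$$w(v)=2^{-\sum_{t\in c}\bar f_t(v)/(8gs)},\qquad v\in A.\tag{4}$$
That is, each of the sets $\{v_l\le a_l\}$ and $\{v_l\ge a_l\}$ carries at least half of the total weight. Slot cells grow only while there is no gate, so a node never has two gates. Ties are broken in a fixed order.

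The idea is that a cell starts with too high a label. Items that disagree with it about the quantile raise its pooled expected shortfall and remove the surplus. Items that agree with it are localised well enough to be handled at the next finer scale.

### 4.4. From a Ledger to a Forecaster

Take an $(N,\Delta)$-ledger. Since at most $T$ cells are ever used, we may assume $N\le T$. Put $M=(T/N)^{1/p}$, and embed laws in a Hilbert space by
$$H=L^2\big([-M,M],(1+|x|)^{p-1}dx\big),\qquad\varphi(Q)(x)=Q((x,\infty))-\mathbf 1\{x<0\}.$$
Let $X$ be the image of the laws in $\mathcal P$ supported on $[-M,M]$. These laws form a weakly compact convex set, on which $\varphi$ is affine, continuous, and injective. Hence $X$ is compact and convex, and we identify its points with those laws. Write $\Pi$ for the projection onto $X$.

The forecaster feeds the ledger laws $Q_t$ of its own choosing. For each cell it records the sum $Z_c$ of $\varphi(\delta_{L_t})-\varphi(Q_t)$ over the days assigned to that cell so far.

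On day $t$, for $x\in X$, let $F(x)$ be the vector $Z_c$ of the cell to which the ledger would assign $(r_t,x)$. For a new cell this is zero. With $R=1+\max_c\|Z_c\|$, compute
$$x_1=\varphi(\delta_0),\qquad x_{i+1}=\Pi\big(x_i+R^{-2}F(x_i)\big),\qquad 1\le i\le n_0=\lceil16R^2\rceil.\tag{5}$$
Use $U_t$ to select $Q_t$ uniformly from $x_1,\dots,x_{n_0}$, feed it to the ledger, and report the value attached to the resulting cell.

The value attached to cell $c$ is the first of the numbers $e_c+i/T^2$, $0\le i<T$, that is not attached to an earlier cell. The non-empty sets $S_{r,e}$ are then exactly the cells. This perturbation changes either calibration error by at most one.

## 5. Theoretical Analysis

We first analyse the tree ledger and transfer its guarantee to unknown laws. We then prove the lower bound and compare with the mean.

### 5.1. Size and Accuracy of the Tree Ledger

**Lemma 1** (Local list)**.** *For every item $f$ and every $a\in A$, some $u\in\mathcal U$ satisfies $\bar f(v_u(a))\le\bar f(a)/(16k)$.*

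**Proof.** It suffices to treat one coordinate. Let $d$ be the distance from $a_l$ to a minimiser of the $l$-th summand of $f$. If $d\le32k$, an offset in $\mathcal U$ reaches that minimiser.

Otherwise take the least $h$ with $d\le32k2^h$. Then $1\le h\le J$ and $2^h<d/(16k)$. Move the distance $2^h\lfloor d/2^h\rfloor$ towards the minimiser. Less than a fraction $1/(16k)$ of the distance remains, so by convexity at most that fraction of the excess remains. □

**Lemma 2** (Gates stay small)**.** *Every cell at a non-leaf node contains at most $CJs$ items.*

**Proof.** Let the node be $[z,z+g)$, and let $\Omega_i$ be the total weight (4) at the $i$-th refresh of the cell $c$. At that time $|c|=is$ and $\beta(c)\le0$. Every item in $c$ has $\min f\ge z$, so some $v$ satisfies $\sum_{t\in c}\bar f_t(v)\le2gis$. Hence $\Omega_i\ge2^{-i/4}$.

Let $a$ be the pivot chosen at the $i$-th refresh, and let $\psi$ be the sum of the excesses of the next $s$ items of $c$. By rule 2, $\psi(a)>8kgs$. Write $\psi(v)=\sum_l\psi_l(v_l)$, with each $\psi_l$ non-negative and convex. For some $l$ we have $\psi_l(a_l)>8gs$.

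By convexity, $\psi_l>8gs$ throughout $\{v_l\le a_l\}$ or throughout $\{v_l\ge a_l\}$. That set carries at least half of the weight, and its weights are at least halved. No weight increases, so $\Omega_{i+1}\le\frac34\Omega_i$.

Therefore $2^{-i/4}\le(3/4)^{i-1}|A|$. Since $3/4<2^{-1/4}$, this forces $i\le CJ$. □

**Proposition 1** (Tree ledger)**.** *For a $k$-level shortfall, the tree ledger is an $(N,\Delta)$-ledger with*
$$N\le\min\{T,\ K+CJ^kT/s\},\qquad\Delta\le C(N+KsJ^{k+2}).$$

**Proof.** Consider one regime, and suppose that it receives $n$ items.

*Counting cells.* Each refresh accounts for $s$ new items, so there are at most $n/s$ refreshes. In particular, at most $n/s$ cells ever become gates. A non-root node is entered only after a refresh at its parent. Hence at most $1+2\ell n/s$ cells occupy slots at the end.

It remains to count the cells that are closed while in a slot. There are none at the root, whose label is $2$. An item entering slot $u$ of a non-root node $[z,z+g)$ satisfies, by rule 3,
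$$f(v_u(a))\le\min f+g<z+2g,$$
where $a$ is the parent's current pivot. If the parent has no refresh between the first and last items of the cell, the same point $v_u(a)$ serves for all of them. Then $\beta(c)<0$, and the cell is not closed.

Successive cells of one slot have disjoint lifetimes. Each refresh therefore accounts for at most one closure in each of the $2\ell$ slots of the two children. Altogether there are at most $1+5\ell n/s$ cells.

*Balances on a window.* Let $W=(t_0,t_1]$, and let $c$ be a cell at a node of width $g$. Every $S\subset c$ has $\beta(S)\ge-2g|c|$, where $|c|$ is the final size. By the closing rule, every initial segment of $c$ has $\beta\le1$. Since $\beta$ is superadditive on disjoint sets,
$$-2g|c|\le\beta(c\cap W)\le\beta(c\cap[1,t_1])-\beta(c\cap[1,t_0])\le1+2g|c|.$$
If $c$ is open at the end of neither day $t_0$ nor day $t_1$, then $c\cap W$ is empty or is an entire closed cell. In that case $|\beta(c\cap W)|\le1$.

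At any time a node has at most $\ell+1$ open cells, and there are $1/g$ nodes of width $g$. By Lemma 2, the sum of $2g|c|$ over the open cells of one non-leaf level is at most $C(\ell+1)Js$. There are $J$ such levels. All leaf cells together contribute at most $2^{1-J}n\le2$.

Summing over regimes and applying (3) completes the proof. □

### 5.2. Finite-Sample Calibration Under Arbitrary Dependence

**Proposition 2** (Transfer to unknown laws)**.** *Let $\rho$ satisfy (2). Under Assumptions 1 and 2, the forecaster built from an $(N,\Delta)$-ledger satisfies*
$$\max\{\mathbb E\,\mathrm{Cal}_T,\ \mathbb E\,\widehat{\mathrm{Cal}}_T\}\le\Delta+CT^{1/p}N^{1-1/p}\sqrt{\log T}.$$

**Proof.** *Hedging.* We have
$$\|\varphi(\delta_y)\|^2\le\int_0^{|y|}(1+x)^{p-1}dx\le2(1+|y|^p).$$
Thus $\int\|\varphi(\delta_y)\|^2dQ(y)\le4$ for $Q\in\mathcal P$, and $X$ lies in the ball of radius $2$. Clipping a law to $[-M,M]$ does not change its image in $H$ or increase its moment, so $\varphi(P_t)\in X$.

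For every $\xi\in X$, the iteration (5) gives
$$\|x_{i+1}-\xi\|^2\le\|x_i-\xi\|^2-2R^{-2}\langle F(x_i),\xi-x_i\rangle+R^{-2}.$$
Summing over $i$ and using $\|x_1-\xi\|^2\le16$, we obtain
$$\frac1{n_0}\sum_{i=1}^{n_0}\langle F(x_i),\xi-x_i\rangle\le1.\tag{6}$$

*A maximal inequality.* Let $V_t=\sum_c\|Z_c\|^2$ at the end of day $t$. By Assumption 1 and (6) with $\xi=\varphi(P_t)$,
$$\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\le2+\mathbb E\big[\|\varphi(\delta_{L_t})-\varphi(Q_t)\|^2\mid\mathcal F_{t-1}\big]\le18.$$
So $V_t+18(T-t)$ is a non-negative supermartingale. It follows that $\mathbb P(\max_tV_t\ge y^2)\le18T/y^2$, and hence $\mathbb E\max_t\sqrt{V_t}\le2\sqrt{18T}$.

Define $Z'_c$ and $V'_t$ in the same way from the increments $\varphi(\delta_{L_t})-\varphi(P_t)$. Given $\mathcal F_{t-1}$, the day's cell is independent of $L_t$. The cross term in $V'_t-V'_{t-1}$ therefore has conditional mean zero, and the same bound holds for $V'$.

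*Changing the laws.* By Cauchy–Schwarz, the $L^1[-M,M]$ norm is at most $\kappa$ times the norm of $H$, where
$$\kappa^2=\int_{-M}^M(1+|x|)^{1-p}dx\le2(1+M)^{2-p}\log(1+M).$$
The sum of a cell's increments over a window is the difference of two values of $Z_c$. Also, $\sum_c\|Z_c\|\le\sqrt{NV_t}$ at time $t$. By (2), replacing every $Q_t$ with $\delta_{L_t}$ changes the total absolute balance on any window by at most
$$2\Lambda\kappa\sqrt N\max_t\sqrt{V_t}+\Lambda\sum_t(|L_t|-M)_+.$$
For the replacement of $Q_t$ with $P_t$, use $Z_c-Z'_c$ in place of $Z_c$ and $\int(|y|-M)_+dP_t$ in the last sum.

Each tail term has expectation at most $M^{1-p}$. In both cases, then, the expected maximal change is at most
$$C\big(M^{1-p/2}\sqrt{NT\log T}+TM^{1-p}\big).$$
Substituting $M=(T/N)^{1/p}$ and adding the ledger's bound $\Delta$ proves the claim. □

**Theorem 1** (Upper bound)**.** *For every $k$-level shortfall and all $T$, $K$, and $p$ as above, there is a forecaster such that, for every process satisfying Assumptions 1 and 2,*
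$$\max\{\mathbb E\,\mathrm{Cal}_T,\ \mathbb E\,\widehat{\mathrm{Cal}}_T\}\le CK^\gamma T^{1-\gamma}(\log T)^{k+2}.$$

**Proof.** Use the tree ledger with $s=\lceil(T/K)^{1-\gamma}\rceil$. Then $Ks\le2K^\gamma T^{1-\gamma}\le2T$, so Proposition 1 gives $N\le CJ^kT/s$. Since $(1-\gamma)(1-1/p)=\gamma$,
$$N\le T^{1/p}N^{1-1/p}\le CJ^kTs^{-(1-1/p)}\le CJ^kK^\gamma T^{1-\gamma}.$$
Propositions 1 and 2 now give the result. □

The calibration errors also control the forecast error itself.

**Corollary 1** (Control of the forecast)**.** *For a $k$-level shortfall, the following hold on every path and for every window $W$.*

1. *$\sum_{t\in W}(\rho(P_t)-e_t)\le\mathrm{Cal}_T$. The sum may also be restricted to any collection of regimes and reported values.*
2. *$\sum_{t\in W}e_t\le|W|\,\rho(\widehat P_W)+\widehat{\mathrm{Cal}}_T$, where $\widehat P_W$ is the empirical law of the losses in $W$.*
3. *If $P_t$ depends only on $r_t$ throughout $W$, then $\sum_{t\in W}|e_t-\rho(P_t)|\le\mathrm{Cal}_T$.*

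**Proof.** Let $S$ range over the non-empty sets $S_{r,e}\cap W$. Concavity gives $\sum_{t\in S}(\rho(P_t)-e)\le b_P(S,e)$ and $\sum_S|S|\rho(\widehat P_S)\le|W|\rho(\widehat P_W)$. These inequalities prove the first two claims. Under the third hypothesis, $b_P(S,e)=|S|(\rho(P_t)-e)$ for every $t\in S$. □

### 5.3. A Matching Lower Bound

We divide time into episodes that are too short for their expected shortfall to be estimated accurately. A forecaster must then pool different episodes under one report, so that the unknown errors average out. The next lemma shows that pooling is always visible on some window, provided the quantiles move in the right order.

Let $n$ be a power of two. For $0\le j<n$ with binary expansion $j=\sum_ij_i2^i$, let $x_j=\sum_ij_i2^{-i-1}$ be the van der Corput point. A *block* is a set $B=\{i2^h,\dots,(i+1)2^h-1\}\subset\{0,\dots,n-1\}$. Within a block only the lowest $h$ digits vary, so
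$$|x_j-x_{j'}|\ge1/|B|\qquad\text{for distinct }j,j'\in B.\tag{7}$$

**Lemma 3** (Pooling inequality)**.** *For weights $w_j\ge0$, put $D_B=\min_v\sum_{j\in B}w_j|x_j-v|$. For a block $B$ with halves $B'$ and $B''$, put $\Gamma_B=D_B-D_{B'}-D_{B''}$. Then*
$$\sum_jw_j-\max_jw_j\le2\sum_{B:\,|B|\ge2}|B|\,\Gamma_B.$$

**Proof.** Let $h_B(v)=\sum_{j\in B}w_j|x_j-v|$, and let $u_B$ be the smallest absolute slope among the linear pieces of $h_B$. Note that $u_{\{j\}}=w_j$.

Let $|B|\ge2$. Choose a minimiser of $h_B$ of the form $z=x_j$ with $j\in B$, and name the halves so that $j\in B'$. By (7), $h_{B''}$ is affine on $[z-1/|B|,z+1/|B|]$. Call its slope there $\sigma$. Then $u_{B''}\le|\sigma|$, and
$$\Gamma_B\ge h_{B''}(z)-D_{B''}\ge|\sigma|/|B|.$$
By convexity, $u_B$ is attained immediately to the left or right of $z$. On that side, the slope of $h_{B'}=h_B-h_{B''}$ has absolute value at most $u_B+|\sigma|$. Consequently
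$$u_{B'}+u_{B''}-u_B\le2|\sigma|\le2|B|\Gamma_B.$$

Summed over all blocks with $|B|\ge2$, the left side telescopes to $\sum_jw_j-u_{B_0}$, where $B_0$ is the full block. At a minimiser $x_j$ of $h_{B_0}$, the slope jumps by $2w_j$ from a non-positive value to a non-negative one. Hence $u_{B_0}\le w_j\le\max_iw_i$. □

**Theorem 2** (Lower bound)**.** *Let $\rho$ be a $k$-level shortfall. For every forecaster satisfying Assumption 1, there are deterministic regime labels and independent non-negative losses satisfying Assumption 2 for which*
$$\mathbb E\,\mathrm{Cal}_T\ge c_0K^\gamma T^{1-\gamma}/\log T.$$
*For $p=2$ the losses can be taken in $[0,1]$.*

**Proof.** *Step 1 (the laws).* Put $m=\lfloor(T/K)^{1-\gamma}\rfloor$, and let $n$ be the largest power of two not exceeding $(T/K)^\gamma$. Then $T'=Kmn$ lies in $[T/4,T]$.

Write $\tau=\tau_k$, set $\tau_0=0$, and fix $0<d<\min\{\tau-\tau_{k-1},1-\tau\}$. For $x\in[0,1)$ and $\theta\in\{0,1\}$, define
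$$P_{x,\theta}=(\tau-d)\delta_0+2d\,\delta_{x/2}+(1-\tau-d)\nu_\theta,$$
where
$$\nu_0=\delta_{1/2},\qquad\nu_1=\Big(1-\frac1{2m}\Big)\delta_{1/2}+\frac1{2m}\,\delta_{(1+(2m)^{1/p})/2}.$$
By Minkowski's inequality, these laws belong to $\mathcal P$. Moreover,
$$d_{\mathrm{TV}}(P_{x,0}^{\otimes m},P_{x,1}^{\otimes m})\le1/2.\tag{8}$$
For the bounded version at $p=2$, let $\nu_\theta$ instead give mass $\frac12+\theta/(4\sqrt m)$ to the point $1$ and the rest to $\frac12$. The relative entropy per observation is then at most $1/(4m)$, so (8) follows from Pinsker's inequality. In both versions, the mean of $\nu_1$ exceeds that of $\nu_0$ by at least $c_0m^{-(1-1/p)}$.

Split the first $T'$ days into episodes $j=0,\dots,n-1$, each containing $m$ days of every regime. Given bits $\theta=(\theta_{r,j})$, the losses are independent, with law $P_{x_j,\theta_{r,j}}$ in regime $r$ of episode $j$. Later losses are zero. The filtration is generated by the losses and the variables $U_t$. We average over independent fair bits; a lower bound on the average holds for some fixed $\theta$.

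*Step 2 (balances).* Take any mixture of the laws $P_{x,\theta}$. Its quantile function vanishes below $\tau-d$, runs through the locations $x/2$ on $(\tau-d,\tau+d)$, and runs through the tail component above $\tau+d$. For $l<k$, the functional $\mathrm{ES}_{\tau_l}$ is therefore linear on these mixtures.

For the top level, note that a random location $Y$ with quantile function $q$ satisfies
$$\int_{1/2}^1q(u)\,du=\tfrac12\big(\mathbb EY+\min_v\mathbb E|Y-v|\big).$$
Write $j(t)$ for the episode of day $t$. It follows that, for every $S\subset[1,T']$,
$$b_P(S,e)=\sum_{t\in S}(\rho(P_t)-e)+\alpha\min_v\sum_{t\in S}|x_{j(t)}-v|,\qquad\alpha=\frac{\mu_kd}{2(1-\tau)}.\tag{9}$$
Also, $\rho(P_{x,1})-\rho(P_{x,0})$ is a number $\varepsilon$ that does not depend on $x$, and
$$\varepsilon\ge c_0m^{-(1-1/p)}\ge c_0(K/T)^\gamma.$$

Call the non-empty sets $S_{r,e}\cap[1,T']$ cells. Let $w_{c,j}$ be the number of days of cell $c$ in episode $j$, and put $\Sigma=\sum_c\max_jw_{c,j}$.

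*Step 3 (the cost of pooling).* Apply Lemma 3 to the weights of each cell. A block of episodes and its two halves are windows. By (9), $\alpha\Gamma_B$ equals the cell's balance on $B$ minus its balances on the two halves. The sum of $\Gamma_B$ over all cells is therefore at most $3\,\mathrm{Cal}_T/\alpha$. Since $\sum_{|B|\ge2}|B|=n\log_2n$, we obtain on every path
$$T'-\Sigma\le\frac{6n\log_2n}{\alpha}\,\mathrm{Cal}_T.\tag{10}$$

*Step 4 (the cost of not pooling).* Condition on all losses and all $U_t$. This fixes the cells. The bits remain independent, with posterior means $\pi_{r,j}$. By Bayes' formula and (8),
$$\mathbb E|\pi_{r,j}-\tfrac12|=\tfrac12\,d_{\mathrm{TV}}(P_{x_j,0}^{\otimes m},P_{x_j,1}^{\otimes m})\le\tfrac14.$$

For a cell $c$ in regime $r$, choose $j$ maximising $w_{c,j}$. By (9), flipping $\theta_{r,j}$ changes the balance of $c$ by $\varepsilon w_{c,j}$. The conditional expectation of its absolute balance is thus at least
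$$\varepsilon w_{c,j}\min\{\pi_{r,j},1-\pi_{r,j}\}=\varepsilon w_{c,j}\big(\tfrac12-|\pi_{r,j}-\tfrac12|\big).$$
Sum over cells, and use the fact that each pair $(r,j)$ has only $m$ days. The window $[1,T']$ then gives
$$\mathbb E\,\mathrm{Cal}_T\ge\varepsilon\big(\tfrac12\mathbb E\Sigma-\tfrac14T'\big).\tag{11}$$

*Step 5 (assembly).* Eliminating $\mathbb E\Sigma$ between (10) and (11) yields
$$\frac{T'}2\le\Big(\frac2\varepsilon+\frac{6n\log_2n}{\alpha}\Big)\mathbb E\,\mathrm{Cal}_T.$$
The bracket is at most $C(T/K)^\gamma\log T$, and $T'\ge T/4$. □

### 5.4. Separation from the Mean

The pooling cost comes from the last term of (9), which is absent for a linear functional. To show that this changes the exponent, we use the *sign-preservation game with reuse*.

The game is played on a row of initially empty sites. In each round the first player either stops or chooses an empty site. The second player may remove any minus signs to its left and any plus signs to its right, and must then place a sign at the chosen site.

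Dagan et al. [6] prove the following. There are absolute constants $\eta\in(0,1)$ and $C_1$ such that, with $n$ sites and at most $n$ rounds, the second player can ensure that at most $C_1n^{1-\eta}$ signs remain. Because the first player may stop at any time, this bound holds after every round.

**Theorem 3** (The mean is polynomially easier)**.** *Let $\rho$ be the mean and let $K=1$. For every $p\in(1,2]$ there is $\gamma'>\gamma$ such that, for every $T$, some forecaster satisfies*
$$\max\{\mathbb E\,\mathrm{Cal}_T,\ \mathbb E\,\widehat{\mathrm{Cal}}_T\}\le CT^{1-\gamma'}\sqrt{\log T}$$
*for all processes obeying Assumptions 1 and 2.*

**Proof.** *The ledger.* After an affine rescaling, the announced means are numbers $x\in[0,1)$. The balance of a cell with label $e$ is the sum of $x-e$ over its items. For an integer $1\le n\le T$, put
$$h=\lceil n^{\eta/3}\rceil,\qquad s=\lceil hT/n\rceil,\qquad s'=\lceil T/(hn)\rceil.$$

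Divide $[0,1)$ into $n$ equal bins, and identify them with the first $n$ sites of a game on $hn$ sites. Each bin has a *plus cell*, labelled by its left endpoint, and a *minus cell*, labelled by its right endpoint. It also has $h$ *fine cells*, one for each of $h$ equal subintervals, labelled by their left endpoints. An item in bin $i$ is handled by the first applicable rule.

- **(a)** If a plus cell of a bin to the right has positive balance, or a minus cell of a bin to the left has negative balance, add the item to such a cell.
- **(b)** If rule (c) has already been used $s$ times for bin $i$, add the item to its fine cell.
- **(c)** Add the item to the cell of bin $i$ whose sign was most recently placed at site $i$, using plus if none has been placed. If the site is empty and this is the $s'$-th use of (c) for this bin since it last became empty, or since the start, play a round at site $i$. The second player follows the strategy of [6].

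At most $T/s'\le hn$ rounds are played. At most $T/s\le n/h$ bins ever reach rule (b). Hence at most $3n$ cells are used.

*The balances.* Multiply the balance of each plus or minus cell by its sign. This signed balance never falls below $-1$. It increases only under (c), and then by at most $1/n$, so it never exceeds $s/n$.

A round is played only when (a) does not apply. So whenever a sign is removed, the corresponding cell has signed balance at most zero, as it does at the start. The cell then receives at most $s'$ items under (c) before its sign is placed again. Thus a cell whose sign is not on the board has signed balance at most $s'/n$.

The fine cells contribute at most $T/(hn)$ in total. At every time, the sum of absolute balances is therefore at most
$$2n+2s'+C_1(hn)^{1-\eta}\frac sn+\frac T{hn}\le C\big(n+Tn^{-1-\eta/3}\big).$$
By linearity, twice this bound holds on every window.

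*Choice of $n$.* Put $q=1-1/p$ and $n=\lceil T^{q/(1+q+\eta/3)}\rceil$. Proposition 2 gives the claim with
$$\gamma'=\frac{q(1+\eta/3)}{1+q+\eta/3}>\frac q{1+q}=\gamma.\qquad\square$$

## 6. Discussion

Theorems 1 and 2 determine the minimax conditional-law error in the horizon, the number of regimes, and the moment order, up to logarithms. The lower bound uses independent losses with changing laws. Once such changes are allowed, serial dependence does not worsen the exponent. Corollary 1 gives a form of the control left open in [5]: the true conditional expected shortfall of the normalised loss is not persistently under-reported, whether or not the predicted tail gap is accurate, as long as Assumption 2 holds.

The guarantee has limits. Calibration does not imply day-by-day accuracy when the law changes unpredictably, and the forecaster supplies no value-at-risk. It distinguishes nearby reported values, so the two-sided guarantee need not survive if an auditor merges them into bins, although the inequalities of Corollary 1 are unaffected. The horizon and moment bound must be known. The constants are large, and we make no empirical claim.

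The lower bound uses both features of $\mathrm{Cal}_T$. Step 3 of its proof needs windows, and Step 4 needs conditional laws. We have not shown that the exponent is optimal for the realised-path error or for the single window $[1,T]$.

## 7. Conclusions

Under a known conditional $p$-th moment bound, a randomised forecaster can calibrate expected shortfall alone on all time windows and under arbitrary dependence. The minimax conditional-law error is $T^{p/(2p-1)}$ up to logarithms. This exponent is strictly larger than that of the mean and is shared by every finite mixture of expected shortfalls.

Three questions remain open here: the exact exponent for realised losses, the exact exponent for risk measures with a continuum of tail levels, and adaptation to an unknown moment order.
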